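\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbH}{\mathbb H}\newcommand{\bbN}{\mathbb N}
\newcommand{\bbQ}{\mathbb Q}\newcommand{\bbR}{\mathbb R}
\newcommand{\bbU}{\mathbb U}\newcommand{\bbV}{\mathbb V}
\newcommand{\bbY}{\mathbb Y}\newcommand{\bbZ}{\mathbb Z}
\newcommand{\calc}{\mathcal C}\newcommand{\calf}{\mathcal F}
\newcommand{\calg}{\mathcal G}
\newcommand{\sfp}{\mathsf p}\newcommand{\ep}{\epsilon}

\begin{document}
\title{A pathwise proof of the limit theorems of\\
partial quasi likelihood analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary} \
We give an elementary proof of Yoshida's conditional limit theorems for the
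quasi likelihood random field, the quasi maximum likelihood estimator and the
quasi Bayesian estimator, including convergence of moments. One lemma reduces
the convergence of all three to statements about sequences of nonrandom
functions. Prokhorov's theorem and regular conditional distributions are not
used, and the large deviation inequality is needed only with a smaller
exponent. An application to stochastic regression is included.

\medskip\noindent{\it Keywords and phrases} \
Conditional stable convergence, quasi Bayesian estimator, Lipschitz envelope,
polynomial type large deviation, slow mixing.

\section{Introduction}

In the method of Ibragimov and Has'minskii \cite{IH}, which Kutoyants
\cite{Ku} developed for diffusion processes, one proves weak convergence of a
likelihood ratio random field and then treats each estimator as a functional
of that field. The quasi likelihood analysis (QLA) of Yoshida \cite{Y11} runs
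this method on a polynomial type large deviation (PLD) inequality. Its uses
include volatility estimation (Uchida and Yoshida \cite{UY}) and Bayes type
estimators for general losses (Ogihara \cite{Og}).

When a model contains a slowly mixing component, the PLD inequality may be
available only conditionally on a $\sigma$-field $\calc$ carrying that
component. This is the subject of the partial QLA of Yoshida \cite{Y18}. Its
main result is stated there in five parts, Theorems 2.1--2.5: the random field
and the two estimators converge $\calc$-conditionally and stably, and the
conditional moments of the estimators converge. The proof takes regular
conditional laws on a function space, extracts nested subsequences, and applies
Prokhorov's theorem at almost every sample point. A second argument, with
conditional distribution functions, treats the maximizer. A third, with
truncated integrals and tail estimates for the limit field, treats the Bayesian
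estimator.

Later, Yoshida \cite{Y21} simplified the unconditional theory for locally
asymptotically quadratic fields. That proof uses weak convergence on balls,
followed by a separate probabilistic argument for each estimator. Conditional
convergence can be reduced to unconditional convergence by taking conditionally
independent copies (B\"ucher and Kojadinovic \cite{BK}), but that reduction is
made for a nonrandom limit law. For random limit laws, Kojevnikov \cite{Ko}
gives general tools based on almost sure convergence of kernels.

Here we prove all five parts from one short lemma. A bounded statistic is
dominated, outside a small event, by an explicit Lipschitz function of finitely
many values of the random field, and the assumed finite-dimensional convergence
applies to that function as it stands. What remains is calculus: equicontinuity
for the field, continuity of a unique maximizer, and dominated convergence for
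the Bayesian estimator. Both moment theorems then come from one random radius.
The requirements on the exponent $L$ of the PLD inequality become weaker, as
follows, where $\sfp$ is the dimension and $q$ the order of the moment.
\begin{center}
\begin{tabular}{lccc}
 & Theorem 2.3 & Theorem 2.4 & Theorem 2.5\\ \hline
Yoshida \cite{Y18} & $L>\sfp\vee q\vee1$ & $L>1$ & $L>q+1$\\
this note & $L>q$ & $L>0$ & $L>q$
\end{tabular}
\end{center}

Several ideas are borrowed. Lemma \ref{transfer} is a relative of Rubin's
extended continuous mapping theorem (Billingsley \cite[Section 5]{Bi}), and its
Lipschitz function is a Pasch--Hausdorff envelope, a device also used for
conditional laws in \cite{Ko}. Our modification is to form the envelope over
sample points and in finitely many coordinates. That unconditional tightness
suffices for conditional convergence in probability is known from conditional
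central limit theorems (van der Vaart and Wellner \cite[Section 2.9]{VW},
Dedecker and Merlev\`ede \cite{DM}). Lemma \ref{uniform} is the usual
Arzel\`a--Ascoli argument, and dyadic shells are standard in M-estimation
\cite{VW}. The truncation in Lemma \ref{moments} and the use of Jensen's
inequality in Theorem \ref{T5} follow \cite{Y18}.

Section \ref{main} contains the whole proof, with the theorems numbered as in
\cite{Y18}. Section \ref{example} is a supplement: it recovers the result of
\cite{Y18} on a slowly mixing regression model without a Rosenthal type
inequality. We do not revisit the sufficient conditions for the PLD inequality
or the volatility example of that paper.

\section{Limit theorems of partial quasi likelihood analysis}\label{main}

\subsection{Random fields and a transfer lemma}

The setting is that of \cite{Y18}. Let $\Theta\subset\bbR^\sfp$ be a bounded
domain and $\theta^*\in\Theta$. For $T$ in an unbounded subset of $\bbR_+$, let
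$\bbH_T$ be a random field on $(\Omega,\calf,P)$ with continuous paths on
$\overline\Theta$. The quasi maximum likelihood estimator $\hat\theta_T$ is any
measurable maximizer of $\bbH_T$ on $\overline\Theta$. The quasi Bayesian
estimator $\tilde\theta_T$ is the mean of the probability density on $\Theta$
proportional to $e^{\bbH_T}\varpi$, where $\varpi$ is continuous and
$0<\inf\varpi\le\sup\varpi<\infty$.

Limits as $T\to\infty$ can be checked along sequences, and the hypotheses of
\cite{Y18} are imposed along every sequence $T_n\to\infty$ lying beyond a fixed
$T_0$. We therefore fix such a sequence and write $n$ for $T_n$. The auxiliary
variables in the conditions below may depend on the sequence.

For invertible matrices $a_n\to0$, put
$\bbU_n=\{u;\ \theta^*+a_nu\in\Theta\}$,
$\bbV_n(r)=\{u\in\bbU_n;\ |u|\ge r\}$,
$\hat u_n=a_n^{-1}(\hat\theta_n-\theta^*)$,
$\tilde u_n=a_n^{-1}(\tilde\theta_n-\theta^*)$ and
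\[
\bbZ_n(u)=\exp\big(\bbH_n(\theta^*+a_nu)-\bbH_n(\theta^*)\big)
\qquad(u\in\overline{\bbU}_n).
\]
Denote by $\hat C$ the space of continuous functions on $\bbR^\sfp$ vanishing
at infinity, with the supremum norm $\|\cdot\|$. The field $\bbZ_n$ is extended
to a nonnegative random element of $\hat C$ whose values outside $\bbU_n$ do
not exceed its maximum on $\partial\bbU_n$. Thus $\bbZ_n(0)=1$, and $\hat u_n$
maximizes $\bbZ_n$ on all of $\bbR^\sfp$. Every ball $\{|u|\le r\}$ lies in
$\bbU_n$ for large $n$, and when it does,
\begin{equation}\label{ext}
\sup_{|u|\ge r}\bbZ_n(u)=\sup_{u\in\bbV_n(r)}\bbZ_n(u).
\end{equation}

Let $\calc\subset\calg\subset\calf$ be $\sigma$-fields, and let $\Psi_n$ be
$\calc$-measurable variables with values in $[0,1]$. The limit field $\bbZ$ is
a random element of $\hat C$ on an extension $\overline\Omega$ of the
probability space, on which we keep the symbols $P$ and $E$. We write $E_\calc$
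and $P_\calc$ for conditioning on $\calc$. The variable $E_\calc[\xi]$ is
defined whenever $\xi\ge0$ or $E_\calc|\xi|<\infty$ a.s.
By $\xi_n=O_P(1)$ we mean $\lim_{K\to\infty}\limsup_nP[|\xi_n|>K]=0$.

Throughout this section, $Y$ is an arbitrary bounded $\calg$-measurable
variable. We write $X_n\Rightarrow X$ if
\begin{equation}\label{mode}
E_\calc[f(X_n)Y]\to^PE_\calc[f(X)Y]
\end{equation}
for all $Y$ and all bounded continuous $f$. By boundedness, \eqref{mode} then
holds in $L^1$, so in particular $X_n$ converges $\calg$-stably to $X$. The
conditions keep their labels from \cite{Y18}, and the following one is needed
first.

\begin{description}
\item[{[A3]}] $\Psi_n\to^P1$, and for all $k\in\bbN$,
$u_1,\dots,u_k\in\bbR^\sfp$, $f\in C_b(\bbR^k)$ and $Y$,
\[
E_\calc\big[f\big((\bbZ_n(u_i))_{i\le k}\big)\Psi_nY\big]\to^P
E_\calc\big[f\big((\bbZ(u_i))_{i\le k}\big)Y\big].
\]
\end{description}
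Since $E[1-\Psi_n]\to0$, this gives
$(\bbZ_n(u_i))_{i\le k}\Rightarrow(\bbZ(u_i))_{i\le k}$.

Let $G_n\in\calf$ and $\omega\in\overline\Omega$. A sequence $(n_k,\omega_k)$
is called an {\it approach to $\omega$ through $(G_n)$} if $n_k\to\infty$,
$\omega_k\in G_{n_k}$, and the nonrandom functions
\[
z_k=\bbZ_{n_k}(\omega_k,\cdot),\qquad z=\bbZ(\omega,\cdot)
\]
satisfy $z_k(u)\to z(u)$ for every $u\in\bbQ^\sfp$. We use the notation
$z_k,z$ whenever an approach is given.

\begin{lemma}\label{transfer}
Assume {\rm[A3]}. Let $\xi_n$ on $\Omega$ and $\xi$ on $\overline\Omega$ be
uniformly bounded real random variables. Suppose that for each $\kappa>0$ there
are events $G_n$ with $\limsup_nP[G_n^c]\le\kappa$ such that, for almost every
$\omega$, every approach to $\omega$ through $(G_n)$ satisfies
$\xi_{n_k}(\omega_k)\to\xi(\omega)$. Then $E_\calc[\xi_nY]\to E_\calc[\xi Y]$
in $L^1$.
\end{lemma}

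\begin{proof}
By linearity we may take $\xi_n$, $\xi$ and $Y$ with values in $[0,1]$. Fix
$\kappa$ and $(G_n)$, enumerate $\bbQ^\sfp=\{u_1,u_2,\dots\}$, and for
$x\in\hat C$ put
\[
f_k(x)=0\vee\sup_{n\ge k,\ \omega'\in G_n}
\Big\{\xi_n(\omega')-k\max_{i\le k}\big|\bbZ_n(\omega',u_i)-x(u_i)\big|\Big\}.
\]
This is a $[0,1]$-valued Lipschitz function of $(x(u_i))_{i\le k}$, and
\begin{equation}\label{sandwich}
\xi_n\le f_k(\bbZ_n)+1_{G_n^c}\quad(n\ge k),\qquad
\limsup_{k\to\infty}f_k(\bbZ)\le\xi\quad\text{a.s.}
\end{equation}
For the first inequality, take $\omega'$ to be the sample point itself. For the
second, suppose $f_k(\bbZ(\omega,\cdot))>\xi(\omega)+\ep$ for some $\ep>0$ and
infinitely many $k$. For these $k$ there are $n_k\ge k$ and
$\omega_k\in G_{n_k}$ with
\[
\xi_{n_k}(\omega_k)>\xi(\omega)+\ep,\qquad
\max_{i\le k}\big|\bbZ_{n_k}(\omega_k,u_i)-\bbZ(\omega,u_i)\big|\le1/k.
\]
They form an approach to $\omega$ of the kind that the hypothesis excludes for
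almost every $\omega$.

Let $d_n=E_\calc[\xi_nY]-E_\calc[\xi Y]$. For $n\ge k$, the first inequality in
\eqref{sandwich} gives
\[
d_n\le\big(E_\calc[f_k(\bbZ_n)Y]-E_\calc[f_k(\bbZ)Y]\big)
+P_\calc[G_n^c]+E_\calc\big[(f_k(\bbZ)-\xi)^+\big].
\]
The first term tends to $0$ in $L^1$ by [A3], so
$\limsup_nE[d_n^+]\le\kappa+E[(f_k(\bbZ)-\xi)^+]$. Let $k\to\infty$, using the
second inequality, and then $\kappa\to0$. We get $E[d_n^+]\to0$. The same
argument for $1-\xi_n$ and $1-\xi$ gives $E[d_n^-]\to0$.
\end{proof}

\subsection{Quasi maximum likelihood estimator}

With $\sup\emptyset=0$, define the events
\begin{align*}
S_n(r,\ep)&=\Big\{\sup_{u\in\bbV_n(r)}\bbZ_n(u)\ge\ep\Big\},\\
W_n(\delta,c,\ep)&=\Big\{\sup_{u,v\in\bbU_n,\ |u|,|v|<c,\ |u-v|\le\delta}
\big|\log\bbZ_n(u)-\log\bbZ_n(v)\big|>\ep\Big\}.
\end{align*}

\begin{description}
\item[{[A1$^\flat$]}] There are positive $\calc$-measurable variables $\ep(r)$
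and random variables $\eta(r)$, both tending to $0$ a.s. as $r\to\infty$, with
$P_\calc[S_n(r,\ep(r))]\Psi_n\le\eta(r)$ a.s. for all $n,r\in\bbN$.
\item[{[A1]}] Condition [A1$^\flat$] holds with $\eta(r)=Vr^{-L}$, where $L>0$
is a constant and $V$ is a finite random variable.
\item[{[A2]}] For all $c,\ep>0$,
$\limsup_nP_\calc[W_n(\delta,c,\ep)]\Psi_n\to^P0$ as $\delta\downarrow0$.
\item[{[A4]}] Almost surely, $\bbZ$ has exactly one maximizer $\hat u$.
\end{description}
In \cite{Y18}, the $\ep(r)$ of [A1$^\flat$] are constants. We allow them to be
random so that [A1] is a special case. As there, $\hat u$ is taken measurable.

\begin{theorem}\label{T1}
Under {\rm[A1$^\flat$], [A2]} and {\rm[A3]}, $\bbZ_n\Rightarrow\bbZ$ in
$\hat C$.
\end{theorem}

\begin{theorem}\label{T2}
Under {\rm[A1$^\flat$], [A2], [A3]} and {\rm[A4]}, $\hat u_n\Rightarrow\hat u$.
\end{theorem}

We first integrate out the conditioning in [A1$^\flat$] and [A2]. For any
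events $A_n$, we have $P[A_n]\le E[P_\calc[A_n]\Psi_n]+E[1-\Psi_n]$, so Fatou's
lemma gives $\limsup_nP[A_n]\le E[\limsup_nP_\calc[A_n]\Psi_n]$. Moreover,
$P_\calc[S_n(r,\ep)]\Psi_n\le1_{\{\ep(r)>\ep\}}+\eta(r)$. By bounded
convergence, for all $c,\ep>0$,
\begin{equation}\label{tight}
\lim_{r\to\infty}\limsup_nP[S_n(r,\ep)]=0,\qquad
\lim_{\delta\downarrow0}\limsup_nP[W_n(\delta,c,\ep)]=0.
\end{equation}

\begin{lemma}\label{uniform}
Assume \eqref{tight} and let $\kappa>0$. There are events $G_n$ with
$P[G_n^c]\le\kappa$ such that $\|z_k-z\|\to0$ for every approach through
$(G_n)$.
\end{lemma}

\begin{proof}
For $j\in\bbN$ choose $r_j\ge j$, then $\delta_j\le1/j$, then $N_j$, so that for
$n\ge N_j$ the ball $\{|u|\le r_j\}$ lies in $\bbU_n$ and the event
$B_{n,j}=S_n(r_j,1/j)\cup W_n(\delta_j,r_j,1/j)$ has probability at most
$\kappa2^{-j}$. Put $G_n=\bigcap_{j:\,N_j\le n}B_{n,j}^c$.

Take an approach, fix $j$, and let $n_k\ge N_j$. If $|u|\ge r_j$, then
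$0\le z_k(u)\le1/j$ by \eqref{ext}. If $|u|<r_j$, pick $v$ with
$|u-v|\le\delta_j$ from a fixed finite set of rational points of this open
ball. Then
\[
|z_k(u)-z(u)|\le(e^{1/j}-1)z_k(v)+|z_k(v)-z(v)|+|z(v)-z(u)|.
\]
Since $z_k\to z$ on that finite set,
\[
\limsup_k\|z_k-z\|\le\frac1j+\sup_{|u|\ge j}|z(u)|+(e^{1/j}-1)\|z\|
+\sup_{|u-v|\le1/j}|z(u)-z(v)|.
\]
The right-hand side tends to $0$ as $j\to\infty$ because $z\in\hat C$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
We apply Lemma \ref{transfer} with the events of Lemma \ref{uniform}.

(a) For $F\in C_b(\hat C)$, every approach has $F(z_k)\to F(z)$. Take
$\xi_n=F(\bbZ_n)$ and $\xi=F(\bbZ)$.

(b) Consider an approach to an $\omega$ at which the maximizer is unique. The
point $v_k=\hat u_{n_k}(\omega_k)$ maximizes $z_k$, so
$z(v_k)\ge\max z-2\|z_k-z\|$. As $\max z\ge z(0)=1$ and $z$ vanishes at
infinity, $(v_k)$ is bounded and each of its limit points maximizes $z$. Hence
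$v_k\to\hat u(\omega)$. Take $\xi_n=f(\hat u_n)$ and $\xi=f(\hat u)$ for
$f\in C_b(\bbR^\sfp)$.
\end{proof}

For random vectors, we write $X_n\Rightarrow_qX$ if $E_\calc|X|^q<\infty$ a.s.
and \eqref{mode} holds for all $Y$ and all continuous $f$ with
$\sup_u|f(u)|/(1+|u|^q)<\infty$. Vector-valued $f$ are covered componentwise.

\begin{theorem}\label{T3}
Let $L>q>0$. Under {\rm[A1], [A2], [A3]} and {\rm[A4]},
$\bbZ_n\Rightarrow\bbZ$ and $\hat u_n\Rightarrow_q\hat u$.
\end{theorem}

The next lemma serves both estimators. Each $\hat u_n$ and $\tilde u_n$ is
bounded, since $\Theta$ is.

\begin{lemma}\label{moments}
Let each $X_n$ be a bounded random vector, and let $\beta>q>0$. If
$X_n\Rightarrow X$ and $E_\calc|X_n|^\beta=O_P(1)$, then $X_n\Rightarrow_qX$.
\end{lemma}

\begin{proof}
For constants $A,K>0$, \eqref{mode} applied to $|u|^\beta\wedge A$ gives
\[
P\big[E_\calc[|X|^\beta\wedge A]>K\big]\le
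\liminf_nP\big[E_\calc|X_n|^\beta>K\big].
\]
Letting $A\to\infty$ and then $K\to\infty$ shows $E_\calc|X|^\beta<\infty$ a.s.
Given $f$ and $\delta>0$, cutting $f$ off outside a large ball produces a
bounded continuous $f_\delta$ with $|f(u)-f_\delta(u)|\le\delta|u|^\beta$. Now
\eqref{mode} holds for $f_\delta$, and replacing $f_\delta$ by $f$ changes the
difference of its two sides by at most
$\delta\|Y\|_\infty(E_\calc|X_n|^\beta+E_\calc|X|^\beta)$. The factor
multiplying $\delta$ is $O_P(1)$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Call the numbers $1,2,4,\dots$ dyadic. Let $R_n$ be the least dyadic number
such that
\begin{equation}\label{radius}
\sup_{u\in\bbV_n(s)}\bbZ_n(u)<\ep(s)\quad\text{for all dyadic }s\ge R_n.
\end{equation}
It is finite because $\bbU_n$ is bounded. If $R_n>1$, then $S_n(s,\ep(s))$
occurs for $s=R_n/2$. Hence [A1] gives
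$E_\calc[R_n^\beta]\Psi_n\le1+V\sum_{s\text{ dyadic}}(2s)^\beta s^{-L}$. Since
$\Psi_n\to^P1$,
\begin{equation}\label{Rmoment}
E_\calc[R_n^\beta]=O_P(1)\qquad(0<\beta<L).
\end{equation}
Let $\rho$ be the least dyadic number with $\ep(s)\le1$ for all dyadic
$s\ge\rho$. It is $\calc$-measurable and a.s. finite. By \eqref{radius},
$\bbZ_n<1=\bbZ_n(0)$ on the closure of $\bbV_n(R_n\vee\rho)$, so
$|\hat u_n|\le R_n\vee\rho$. Thus
$E_\calc|\hat u_n|^\beta\le E_\calc[R_n^\beta]+\rho^\beta=O_P(1)$ for
$\beta\in(q,L)$. Theorems \ref{T1} and \ref{T2} and Lemma \ref{moments} finish
the proof.
\end{proof}

\subsection{Quasi Bayesian estimator}

\begin{description}
\item[{[A1$^\sharp$]}] For some finite $\calc$-measurable variables $U$ and $V$,
$P_\calc[S_n(r,Ur^{-D})]\Psi_n\le Vr^{-L}$ a.s. for all $n,r\in\bbN$.
\end{description}
Here $D$ and $L$ are positive constants. Enlarging $U$ only shrinks the event,
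so we may assume $U\ge1$. Then [A1] holds with $\ep(r)=Ur^{-D}$. Applying
\eqref{radius} to the dyadic $s$ with $s\le|u|<2s$, we obtain
\begin{equation}\label{envelope}
\bbZ_n(u)\le2^DU|u|^{-D}\qquad(u\in\bbV_n(R_n)).
\end{equation}
Put $\varpi_n(u)=\varpi(\theta^*+a_nu)$ on $\bbU_n$ and $\varpi_n=0$ elsewhere.
A change of variables gives the first formula below, and the second defines
$\tilde u$:
\[
\tilde u_n=\frac{\int u\,\bbZ_n(u)\varpi_n(u)\,du}{\int\bbZ_n(u)\varpi_n(u)\,du},
\qquad
\tilde u=\frac{\int u\,\bbZ(u)\,du}{\int\bbZ(u)\,du}.
\]

\begin{theorem}\label{T4}
Let $D>\sfp+1$ and $L>0$. Under {\rm[A1$^\sharp$], [A2]} and {\rm[A3]},
$\tilde u$ is a.s. well defined and $\tilde u_n\Rightarrow\tilde u$.
\end{theorem}

\begin{proof}
Let $A$ be the event that $(1+|u|)\bbZ(u)$ is integrable and $\int\bbZ>0$, and
set $\tilde u=0$ on $A^c$. We have $R_n=O_P(1)$, by \eqref{Rmoment} and the
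inequality $P[R_n>K]\le E[1\wedge K^{-\beta}E_\calc[R_n^\beta]]$. Hence, with
$G_n$ from Lemma \ref{uniform} and a large constant $K$, the events
$G_n'=G_n\cap\{R_n\vee U\le K\}$ satisfy $\limsup_nP[(G_n')^c]\le2\kappa$.

Consider an approach to $\omega$ through $(G_n')$. Then $\|z_k-z\|\to0$, so
$z_k\varpi_{n_k}\to\varpi(\theta^*)z$ pointwise and $\sup_k\|z_k\|<\infty$.
Together with \eqref{envelope} for $|u|\ge K$, this gives
\[
0\le z_k(u)\varpi_{n_k}(u)\le C(1+|u|)^{-D}
\]
with $C$ independent of $k$. Also $\int z>0$, since $z$ is continuous and
nonnegative with $z(0)=1$. As $D>\sfp+1$, dominated convergence shows that
$\omega\in A$ and $\tilde u_{n_k}(\omega_k)\to\tilde u(\omega)$.
Lemma \ref{transfer} with $\xi_n=1$ and $\xi=1_A$ gives $P[A]=1$. With
$\xi_n=f(\tilde u_n)$ and $\xi=f(\tilde u)$, it gives the convergence.
\end{proof}

\begin{description}
\item[{[A5]}] $E_\calc[1/I_n]=O_P(1)$, where $I_n=\int_{\bbU_n}\bbZ_n(u)\,du$.
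\end{description}

\begin{theorem}\label{T5}
Let $q\ge1$, $D>\sfp+q$ and $L>q$. Under {\rm[A1$^\sharp$], [A2], [A3]} and
{\rm[A5]}, $\tilde u_n\Rightarrow_q\tilde u$.
\end{theorem}

\begin{proof}
Choose $\beta$ with $q<\beta<L\wedge(D-\sfp)$. Use Jensen's inequality, split
the integral at $|u|=R_n$, and apply \eqref{envelope}:
\[
|\tilde u_n|^\beta\le
\frac{\int|u|^\beta\bbZ_n\varpi_n\,du}{\int\bbZ_n\varpi_n\,du}
\le R_n^\beta+\frac{\sup\varpi}{\inf\varpi}\,\frac{2^DU}{I_n}
\int_{|u|\ge1}|u|^{\beta-D}du.
\]
The last integral is finite and $U$ is $\calc$-measurable, so
$E_\calc|\tilde u_n|^\beta=O_P(1)$ by \eqref{Rmoment} and [A5]. Now apply
Theorem \ref{T4} and Lemma \ref{moments}.
\end{proof}

\begin{remark}\label{weak}
The proofs of Theorems \ref{T1} and \ref{T2} use [A1$^\flat$] and [A2] only
through \eqref{tight}. In Theorem \ref{T4}, [A1$^\sharp$] and [A2] may likewise
be replaced by \eqref{tight} together with \eqref{envelope} for some
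$R_n=O_P(1)$. These replacements involve neither $\calc$ nor a rate of decay of
probabilities.
\end{remark}

\begin{remark}
Theorems \ref{T3} and \ref{T5} fail for $L=q$. Take $\Theta=(-3,3)$,
$\theta^*=0$, $a_n=1/n$, constant $\varpi$, trivial $\calg$, $\Psi_n=1$ and
\[
\bbZ_n(u)=e^{-u^2}+n1_{A_n}(1-|u-n|)^+,\qquad P[A_n]=n^{-q}.
\]
For any $D$ and a large constant $U$, the event $S_n(r,Ur^{-D})$ is contained
in $A_n$, and it is empty for integers $r>n$. So all the conditions hold with
$L=q$, $\bbZ(u)=e^{-u^2}$ and $\hat u=\tilde u=0$. Both $\hat u_n$ and
$\tilde u_n$ vanish off $A_n$ and are asymptotic to $n$ on $A_n$. Their $q$th
absolute moments therefore tend to $1$.
\end{remark}

\section{Stochastic regression with a slowly mixing covariate}\label{example}

\subsection{The model}

Let $w$ be a standard Wiener process and $X$ an $\bbR^{\mathsf d}$-valued
covariate process on a stochastic basis. We observe $(X_t,Y_t)_{t\le T}$, where
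\[
dY_t=b(X_t,\theta^*)\,dt+\sigma(X_t)\,dw_t.
\]
The processes $b(X_t,\theta)$ and $\sigma(X_t)$ are progressively measurable,
and $\Sigma=\sigma\sigma^\top$ is invertible. Take $a_T=T^{-1/2}I$ and
\[
\bbH_T(\theta)=\int_0^T(b^\top\Sigma^{-1})(X_t,\theta)\,dY_t
-\frac12\int_0^T(b^\top\Sigma^{-1}b)(X_t,\theta)\,dt.
\]
With $g(x,\theta)=\sigma(x)^\top\Sigma(x)^{-1}\{b(x,\theta)-b(x,\theta^*)\}$,
\[
\bbY_T(\theta):=\frac{\bbH_T(\theta)-\bbH_T(\theta^*)}T
=\frac1T\int_0^Tg(X_t,\theta)^\top dw_t-\frac1{2T}\int_0^T|g(X_t,\theta)|^2dt.
\]
As in \cite{Y18}, $\Theta$ is assumed to admit Sobolev's inequality
$\sup_\Theta|\phi|^m\le C_m\int_\Theta(|\phi|^m+|\partial_\theta\phi|^m)d\theta$
for $m>\sfp$.

\begin{description}
\item[{[C1]}] The function $g$ is $C^4$ in $\theta$, and
$|\partial_\theta^ig(x,\theta)|\le H_1(x)$ for $0\le i\le4$, where
$\sup_tE[H_1(X_t)^m]<\infty$ for every $m>1$.
\item[{[C2$^\flat$]}] There is a probability measure $\nu$ such that every
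measurable $f$ bounded in absolute value by a polynomial in $H_1$ is
$\nu$-integrable and satisfies $T^{-1}\int_0^Tf(X_t)\,dt\to^P\nu(f)$.
\item[{[C3]}] For a constant $\chi_0>0$,
$\bbY(\theta):=-\frac12\nu(|g(\cdot,\theta)|^2)\le-\chi_0|\theta-\theta^*|^2$
on $\Theta$.
\end{description}
Under [C1] we use the usual $C^3$ version of $\bbY_T$, whose derivatives are
computed under the integral signs. By [C3], the matrix
$\Gamma=-\partial_\theta^2\bbY(\theta^*)
=\nu\big((\partial_\theta g)^\top\partial_\theta g(\cdot,\theta^*)\big)$
satisfies $\Gamma\ge2\chi_0I$.

\begin{theorem}\label{T6}
Under {\rm[C1], [C2$^\flat$]} and {\rm[C3]}, both $\hat u_T$ and $\tilde u_T$
converge in distribution to $N(0,\Gamma^{-1})$.
\end{theorem}

\begin{remark}
This contains Theorem 5.1 of \cite{Y18}. Conditions [C1] and [C3] there imply
ours, so only [C2$^\flat$] needs checking. Let $\mu_t$ be the law of $X_t$ given
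$\calc$. Both alternative conditions of that theorem, [C2] and [C2$^\sharp$],
give $E[\alpha_\calc(h)]\to0$ as $h\to\infty$, where $\alpha_\calc(h)$ bounds
the strong mixing coefficient of $X$ given $\calc$. Davydov's inequality
\cite{Da} states that
$|\mathrm{Cov}(\xi,\xi')|\le C\alpha^{1/2}\|\xi\|_4\|\xi'\|_4$, where $\alpha$
is the strong mixing coefficient between $\xi$ and $\xi'$ and $C$ is an
absolute constant. Applied conditionally and followed by H\"older's inequality,
it yields
\[
\big|E\big[(f(X_s)-\mu_s(f))(f(X_t)-\mu_t(f))\big]\big|
\le C\,E[\alpha_\calc(|t-s|)]^{1/2}\sup_v\|f(X_v)\|_4^2.
\]
Hence $T^{-1}\int_0^T(f(X_t)-\mu_t(f))dt\to0$ in $L^2$. It remains to see that
$T^{-1}\int_0^T\mu_t(f)dt\to^P\nu(f)$. Under [C2] this is assumed. Under
[C2$^\sharp$] the expectations converge and $(\mu_t)$ is strongly mixing, so
Davydov's inequality makes the variances tend to $0$.
\end{remark}

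\subsection{Proof of Theorem \ref{T6}}

We use Section \ref{main} with trivial $\sigma$-fields and $\Psi_T=1$. By
Remark \ref{weak}, the classical quadratic estimates suffice; compare
Chernozhukov and Hong \cite{CH}.

For $i\le3$ and each $\theta$, the It\^o isometry and [C2$^\flat$] give
$\partial_\theta^i(\bbY_T-\bbY)(\theta)\to^P0$. By [C1] and the
Burkholder--Davis--Gundy inequality, these variables are bounded in every
$L^m$, uniformly in $\theta$ and $T\ge1$. They thus tend to $0$ in every
$L^m(P\otimes d\theta)$, and Sobolev's inequality gives
\begin{equation}\label{ulln}
\sup_\Theta\big|\partial_\theta^i(\bbY_T-\bbY)\big|\to^P0\qquad(i=0,1,2).
\end{equation}
The score $\Delta_T=T^{-1/2}\partial_\theta\bbH_T(\theta^*)
=T^{-1/2}\int_0^T\partial_\theta g(X_t,\theta^*)^\top dw_t$
is an It\^o integral whose quadratic variation tends in probability to the
constant $\Gamma$. By the central limit theorem for such integrals
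\cite[Chapter 1]{Ku}, $\Delta_T\to^d\Delta\sim N(0,\Gamma)$. Taylor's formula
and \eqref{ulln} show that
$\log\bbZ_T(u)-\Delta_T^\top u+\frac12u^\top\Gamma u\to^P0$ uniformly on
bounded sets. This gives [A3], [A4] and the second half of \eqref{tight}, with
$\bbZ(u)=\exp(\Delta^\top u-\frac12u^\top\Gamma u)$ and
$\hat u=\tilde u=\Gamma^{-1}\Delta$.

Choose a ball $B\subset\Theta$ centred at $\theta^*$ on which
$-\partial_\theta^2\bbY\ge\frac32\chi_0I$. By \eqref{ulln} and [C3], with
probability tending to one, $-\partial_\theta^2\bbY_T\ge\chi_0I$ on $B$ and
$\bbY_T(\theta)\le-\frac12\chi_0|\theta-\theta^*|^2$ on $\Theta\setminus B$. On
this event,
\[
\log\bbZ_T(u)\le|\Delta_T||u|-\tfrac12\chi_0|u|^2\qquad(u\in\bbU_T).
\]
Put $R_T=1+4|\Delta_T|/\chi_0$ on this event and $R_T=\infty$ off it. Then
$R_T=O_P(1)$ and $\bbZ_T(u)\le e^{-\chi_0|u|^2/4}$ on $\bbV_T(R_T)$. This gives
the first half of \eqref{tight}, and also \eqref{envelope} for every $D$ with a
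constant $U$. Theorems \ref{T2} and \ref{T4} now apply in the form of
Remark \ref{weak}. \qed

\end{document}
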